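# Almost-Independent Fourier Features for Matérn Processes of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Variational Fourier Features of Hensman, Durrande and Solin do not depend on the lengthscale, yet their covariance matrix is diagonal plus a correction of fixed rank. This holds for Matérn kernels of half-integer order on an interval. We determine how much of the structure survives at every other order $\nu$. With $M$ harmonic frequencies, the rank needed for a small fixed relative error $\varepsilon$ grows like $\log M$, and we find the exact constant. Moving the frequencies to the zeros of a Bessel function, and adding a few monomials, removes the growth: on any bounded range of inverse lengthscales, rank $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ suffices for all $M$. This order is optimal among all features in the reproducing kernel Hilbert space of the interval, sinusoidal or not, that stay fixed over a range of lengthscales and leave at most a fraction $\varepsilon$ of the prior variance on the interval unexplained. In particular, such features can converge with exact structure of bounded rank if and only if $\nu$ is a half-integer.

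**Keywords:** Gaussian processes, Fourier features, variational inference, lower bounds

## 1. Introduction

Sparse variational methods summarize a Gaussian process (GP) by a vector of inducing variables $\mathbf u$ (Titsias, 2009). Their cost is governed by two matrices: the covariance $\mathbf K_{\mathbf{uu}}$ of these variables, and their covariance $\mathbf K_{\mathbf{uf}}$ with the function values at the data.

Hensman et al. (2016) made both matrices convenient at once. In their Variational Fourier Features (VFF), $\mathbf K_{\mathbf{uf}}$ consists of fixed sinusoids, so regression needs one pass over the data however often the lengthscale changes. Meanwhile $\mathbf K_{\mathbf{uu}}$ is diagonal up to a correction of rank one, two or three, for Matérn order $\nu=\frac12,\frac32,\frac52$. They list the restriction to half-integer orders as a limitation and propose enlarging the class of kernels. The restriction excludes Whittle's kernel ($\nu=1$) and almost any estimated value of the smoothness.

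In this work we ask whether the restriction can be lifted, by these features or by any others. The contributions are as follows.

- For harmonic frequencies, we find the exact asymptotic rank needed to approximate $\mathbf K_{\mathbf{uu}}$ to a fixed relative error. If $\nu$ is not a half-integer and the error is small enough, it grows logarithmically with the number of frequencies (Theorem 3).
- For every $\nu>0$ we construct lengthscale-free features whose rank at any positive error is bounded independently of their number. The error decays like $r^{-(1-o(1))r}$ in the rank $r$, and the unexplained variance decays at the optimal rate on the whole interval (Theorem 4).
- If $\nu$ is not a half-integer, we show that no lengthscale-free features on the interval can make both the error and the unexplained variance smaller than $r^{-Cr}$ over a range of lengthscales (Theorem 5).

Section 2 sets up notation and reviews earlier work. Section 3 treats harmonic frequencies and gives the construction. Section 4 proves the lower bound for general features. Section 5 draws consequences for inference, and Section 6 discusses the limits of the results. Longer computations are in the appendices.

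## 2. Background

We first recall the features of Hensman et al. and say how we measure their structure. We then collect the spectral facts that we need, and review related approximations.

### 2.1 Matérn processes and RKHS features

We map the interval $[a,b]$ to $[-1,1]$. Up to a constant factor, which plays no role, the Matérn kernel of order $\nu>0$ and lengthscale $\ell$ becomes

$$
k_\lambda(x,x')=\int_{\mathbb R}e^{i\omega(x-x')}s_\lambda(\omega)\,d\omega,\qquad s_\lambda(\omega)=(\lambda^2+\omega^2)^{-\alpha},\qquad \alpha=\nu+\tfrac12,
$$

where $\lambda=\sqrt{2\nu}\,(b-a)/(2\ell)$. Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS) on $[-1,1]$. The inner product depends on $\lambda$, but the set of functions does not.

A *feature family* is a finite list $\boldsymbol\phi=(\phi_m)$ of linearly independent real functions in $\mathcal H$. It defines inducing variables with

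$$
\operatorname{cov}(u_m,f(x))=\phi_m(x),\qquad \mathbf K_{\mathbf{uu}}[m,m']=\langle\phi_m,\phi_{m'}\rangle_{\mathcal H}.
$$

Every variable in the closed linear span of $\{f(x):|x|\le1\}$ arises from some function in $\mathcal H$ in this way. The family is *lengthscale-free* if the same functions are used for every $\lambda$. The unexplained fraction of the prior variance, and its mean, are

$$
\varrho_\lambda(x)=1-\frac{\boldsymbol\phi(x)^\top\mathbf K_{\mathbf{uu}}^{-1}\boldsymbol\phi(x)}{k_\lambda(x,x)},\qquad \eta_\lambda=\frac12\int_{-1}^1\varrho_\lambda(x)\,dx .
$$

### 2.2 Measuring almost-independence

For a positive definite matrix $\mathbf K$ and $\varepsilon\ge0$, let $r_\varepsilon(\mathbf K)$ be the least rank of a symmetric $\mathbf R$ such that

$$
e^{-\varepsilon}\mathbf K\preceq \mathbf D+\mathbf R\preceq e^{\varepsilon}\mathbf K\quad\text{for some diagonal }\mathbf D. \tag{1}
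$$

Relative error is the natural measure here: it ignores the scaling of individual features, and it passes to $\mathbf K^{-1}$, which is what inference uses. Hensman et al. show that $r_0(\mathbf K_{\mathbf{uu}})\le\nu+\frac12$ for their three kernels, using inner products computed by Durrande et al. (2016).

### 2.3 The spectral representation

Let $\mathcal P$ be the space of entire functions $F$ of exponential type at most one for which $\|F\|_\lambda^2=\int|F|^2s_\lambda$ is finite. These norms are equivalent for all $\lambda>0$. Write $e_x(\omega)=e^{i\omega x}$, and for $0<h\le\frac12$ define

$$
\chi_k(z)=\Big(\frac{\sin(z/k)}{z/k}\Big)^k,\qquad F_h(z)=F((1-h)z)\,\chi_{\lceil\alpha\rceil}(hz).
$$

Throughout, $C$ denotes a constant that depends only on $\nu$ and on $\lambda$ or its stated range. The next lemma is standard, and is proved in Appendix A.

**Lemma 1.** *The space $\mathcal P$ is the closed span of $\{e_x:|x|\le1\}$ in $L^2(s_\lambda)$. Every $F\in\mathcal P$ with $\|F\|_\lambda\le1$ satisfies:*

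*(a) $|F(z)|\le C(1+|z|)^\alpha e^{|\operatorname{Im}z|}$ for complex $z$;*

*(b) $\|F_h\|_\lambda^2\le\|F\|_\lambda^2+2h$, and $|F(\omega)-F_h(\omega)|\le Ch(1+|\omega|)^{\alpha+1}$ for real $\omega$;*

*(c) $F_h=\int_{-1}^1g(x)e_x\,dx$ with $\|g\|_{L^2}\le Ch^{-\alpha}$.*

Since $k_\lambda(x,x')=\langle e_x,e_{x'}\rangle_\lambda$, the RKHS is the dual of $\mathcal P$: a bounded functional $L$ corresponds to the function $\phi(x)=L(e_x)$. Evaluation at $\omega$ gives $e^{i\omega x}$, and $F\mapsto(-i)^kF^{(k)}(0)$ gives $x^k$. If $L_m$ corresponds to $\phi_m$, then

$$
\mathbf c^*\mathbf K_{\mathbf{uu}}\mathbf c=\sup_{0\ne F\in\mathcal P}\frac{|\sum_mc_mL_m(F)|^2}{\|F\|_\lambda^2}. \tag{2}
$$

The same formula defines the Gram matrix of the features on a subspace of $\mathcal P$, or under another Hilbert norm. We use two immediate rules.

- **(G1)** Restricting to a closed subspace of codimension $p$ subtracts a positive semidefinite matrix of rank at most $p$.
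- **(G2)** If two squared norms agree within factors $e^{\pm\varepsilon}$, so do the Gram matrices.

The subspaces and norms to which we apply these rules are invariant under $F(z)\mapsto\overline{F(-\bar z)}$, so real features have real Gram matrices. We write $\mathcal P_p$ for the subspace of functions vanishing to order at least $p$ at the origin.

### 2.4 Sampling at Bessel zeros

For $\beta>-1$, let $\mathcal B_\beta$ be the Hilbert space of entire functions of exponential type at most one with squared norm $\int|G|^2|\omega|^{2\beta+1}d\omega$. Its reproducing kernel at real points is

$$
\mathcal K_\beta(w,z)=(wz)^{-\beta}\,\frac{J_{\beta+1}(z)J_\beta(w)-J_\beta(z)J_{\beta+1}(w)}{2(z-w)}, \tag{3}
$$

where $z^{-\beta}J_\beta(z)$ and $z^{-\beta}J_{\beta+1}(z)$ are read as even and odd entire functions. Let $j_{\beta,1}<j_{\beta,2}<\cdots$ be the positive zeros of $J_\beta$. The kernels at the points $\xi=\pm j_{\beta,m}$ form an orthogonal basis, and

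$$
\int|G(\omega)|^2|\omega|^{2\beta+1}d\omega=\sum_\xi w_\xi|G(\xi)|^2|\xi|^{2\beta+1},\qquad w_\xi=\frac{2}{|\xi|J_{\beta+1}(|\xi|)^2}. \tag{4}
$$

These facts are due to de Branges (1968) and Holt and Vaaler (1996); see Carneiro et al. (2023, Section 2.2). We also use $j_{\beta,1}>\beta+1$, which follows from the inequality $j_{\beta,1}^2>(\beta+1)(\beta+5)$ of Lorch (1993).

From now on we set

$$
\mu=\lceil\nu\rceil-\nu,\qquad n=\lceil\nu\rceil+1,\qquad I_k(F)=\int|F(\omega)|^2|\omega|^{-2\alpha-2k}d\omega .
$$

Because $2n-2\alpha=2\mu+1$, the map $F\mapsto F/z^n$ is an isometry from $\mathcal P_n$, with squared norm $I_0$, onto $\mathcal B_\mu$. Both $I_0^{1/2}$ and $\|\cdot\|_\lambda$ are complete norms on $\mathcal P_n$, and the first dominates the second, so they are equivalent. Finally, with $(\alpha)_k$ the rising factorial, we put $c_k=(\alpha)_k/k!$, so that $(1-t)^{-\alpha}=\sum_kc_kt^k$.

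### 2.5 Other structured approximations

Later variants of VFF relax one of its properties or change the domain. Burt et al. (2020b) obtain a diagonal $\mathbf K_{\mathbf{uu}}$ for general stationary kernels, with features that depend on the hyperparameters. Cheema and Rasmussen (2024) average over frequency bands and remove that dependence by a numerical approximation. Dutordoir et al. (2020) work on the sphere, and Cunningham et al. (2023) obtain banded matrices from splines, again at half-integer orders. For general $\nu$, Barnett et al. (2023) and Bolin et al. (2024) approximate the kernel itself. The lower bounds of Burt et al. (2020a) concern the number of features. We know of no earlier lower bound on the rank of the correction.

The closest precedent for our construction is in probability. For a single fixed kernel, Krein's theory supplies orthogonal sinusoids whose frequencies depend on that kernel (Dym and McKean, 1976). Dzhaparidze and van Zanten (2005) carried this out for fractional Brownian motion with Hurst index $H$, where the frequencies are the zeros of $J_{1-H}$. We borrow their frequencies. That process has no lengthscale, and our concern is what one set of features can do for many lengthscales.

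## 3. Fourier features of arbitrary order

The obvious first attempt is to keep the harmonic frequencies and change only the kernel. We show that the rank then diverges, and then repair this by moving the frequencies.

### 3.1 The difficulty with harmonic frequencies

Up to signs, the features of Hensman et al. are $1$, $\cos(\pi mx)$ and $\sin(\pi mx)$ for $1\le m\le M$. Put

$$
\kappa=|\cos\pi\nu|,\qquad \mathbf H=\Big[\frac1{\pi(m+m')}\Big]_{m,m'=1}^M .
$$

Thus $\kappa=0$ exactly at the half-integers. At other orders the Hilbert matrix $\mathbf H$ appears in the covariance, as we compute in Appendix B.

**Lemma 2.** *After the harmonic features are rescaled, $\mathbf K_{\mathbf{uu}}$ is block diagonal with two blocks*

$$
\mathbf K_\pm=\mathbf I\pm\kappa\mathbf H+\mathbf E_\pm+\mathbf R_\pm ,
$$

*where the Frobenius norm of $\mathbf E_\pm$ and the rank of $\mathbf R_\pm$ are bounded independently of $M$. In the block containing the constant feature, $\mathbf H$ has an extra zero row and column.*

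Let $W(t)=\pi^{-2}\operatorname{arcosh}(\kappa/t)$ for $0<t<\kappa$, and $W(t)=0$ for $t\ge\kappa$.

**Theorem 3.** *For fixed $\nu,\lambda,\varepsilon>0$, the harmonic features satisfy*

$$
\lim_{M\to\infty}\frac{r_\varepsilon(\mathbf K_{\mathbf{uu}})}{\log M}=W(e^{2\varepsilon}-1)+W(1-e^{-2\varepsilon}).
$$

The limit is positive exactly when $1-e^{-2\varepsilon}<|\cos\pi\nu|$. For integer $\nu$ this holds for every $\varepsilon$, so a correction of bounded rank cannot match $\mathbf K_{\mathbf{uu}}$ within any constant factor.

*Proof.* Write $\#(\mathbf X>t)$ for the number of eigenvalues of $\mathbf X$ above $t$. For every $t>0$,

$$
\#(\kappa\mathbf H>t)=(W(t)+o(1))\log M \tag{5}
$$

(Widom, 1966; see Appendix B). Weyl's inequality gives $\#(\mathbf X+\mathbf Y>t+\delta)\le\#(\mathbf X>t)+\|\mathbf Y\|_F^2/\delta^2$. As $W$ is continuous, (5) is unchanged by symmetric perturbations of squared Frobenius norm $o(\log M)$. It is also unchanged by perturbations of bounded rank. Fix a small $\delta>0$.

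*Upper bound.* On the block $\mathbf K_+$ take $\mathbf D=(1-\delta)e^\varepsilon\mathbf I$. Let $\mathbf R$ equal $\mathbf K_+-\mathbf D$ on eigenvectors with eigenvalue outside $[1-\delta,(1-\delta)e^{2\varepsilon}]$, and zero on the others. Then (1) holds. Since $\mathbf H\succeq0$, only $O(1)$ eigenvalues lie below this window, while $(W((1-\delta)e^{2\varepsilon}-1)+o(1))\log M$ lie above it. Treat $\mathbf K_-$ likewise, with $\mathbf D=(1+\delta)e^{-\varepsilon}\mathbf I$ and the window $[(1+\delta)e^{-2\varepsilon},1+\delta]$. Then let $\delta\to0$.

*Lower bound.* Let $\mathbf D,\mathbf R$ be optimal for the rescaled matrix $\mathbf K$, so that $\operatorname{rank}\mathbf R=O(\log M)$. By (1),

$$
\mathbf R\succeq e^{-\varepsilon}\mathbf K-\mathbf D,\qquad-\mathbf R\succeq\mathbf D-e^\varepsilon\mathbf K, \tag{6}
$$

and these inequalities pass to principal submatrices.

Let $S$ be the set of indices in the block $\mathbf K_+$ with $\mathbf D[m,m]>(1+\delta)e^\varepsilon$. On $S$, the second inequality gives $-\mathbf R\succ e^\varepsilon(\delta\mathbf I-(\mathbf K_+-\mathbf I))$. Hence

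$$
|S|\le\operatorname{rank}\mathbf R+\#(\mathbf K_+-\mathbf I>\delta)=O(\log M).
$$

Zeroing the rows and columns in $S$ changes $\mathbf H$ by a matrix of squared Frobenius norm at most $\sum_{m\in S,\,m\ge1}1/m=O(\log\log M)$. So (5) survives their removal. On the rest of the block, the first inequality in (6) gives $\mathbf R\succeq e^{-\varepsilon}(\mathbf K_+-(1+\delta)e^{2\varepsilon}\mathbf I)$. Therefore

$$
\#(\mathbf R>0)\ge\big(W((1+\delta)e^{2\varepsilon}-1)+o(1)\big)\log M .
$$

In the block $\mathbf K_-$, remove instead the indices with $\mathbf D[m,m]<(1-\delta)e^{-\varepsilon}$. The first inequality in (6) shows that there are $O(\log M)$ of them, and the second then gives

$$
\#(-\mathbf R>0)\ge\big(W(1-(1-\delta)e^{-2\varepsilon})+o(1)\big)\log M .
$$

Add the two counts and let $\delta\to0$. ∎

### 3.2 Bessel frequencies

We now take $\omega_m=j_{\mu,m}$ and use the features

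$$
1,\ x,\ \dots,\ x^{2n-1},\qquad\cos(\omega_mx),\ \sin(\omega_mx)\quad(1\le m\le M). \tag{7}
$$

They depend on $\nu$ but not on $\lambda$. At a half-integer order we have $\mu=\frac12$ and $\omega_m=\pi m$, so the frequencies are those of Hensman et al.

**Theorem 4.** *Let $\nu,\lambda>0$ and $M\ge1$. For every integer $q\ge n$, the features (7) satisfy*

$$
r_{\varepsilon_q}(\mathbf K_{\mathbf{uu}})\le2q+n,\qquad\text{where}\quad\varepsilon_q=c_q\Big(1+\frac{\lambda^2}{q^2}\Big)^{\alpha}\frac{\lambda^{2q}}{(q!)^2}.
$$

*Moreover $\varrho_\lambda(x)\le C_\nu(1+\lambda^2)^\alpha(\lambda/M)^{2\nu}$ for all $x\in[-1,1]$, where $C_\nu$ depends only on $\nu$.*

By Stirling's formula, $r_\varepsilon\le(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ as $\varepsilon\to0$, uniformly in $M$ and in bounded $\lambda$. For example, with $\nu=1$ and $\ell=(b-a)/5$, taking $q=16$ gives rank at most 34 and error below $10^{-8}$ for every $M$. The rate $M^{-2\nu}$ is optimal, since the $m$th eigenvalue of the covariance operator is of order $m^{-2\nu-1}$ (Widom, 1963).

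*Proof.* Let $\xi$ range over all the points $\pm\omega_m$, $m\ge1$. We compare $\|F\|_\lambda^2$ with the sum

$$
Q(F)=\sum_\xi w_\xi s_\lambda(\xi)|F(\xi)|^2 .
$$

*Step 1: the sum and the integral nearly agree on $\mathcal P_{n+q}$.* Let $F\in\mathcal P_{n+q}$ and abbreviate $I_k=I_k(F)$. Applying (4) to $F/z^{n+k}\in\mathcal B_\mu$ gives

$$
I_k=\sum_\xi w_\xi|F(\xi)|^2|\xi|^{-2\alpha-2k}\qquad(0\le k\le q). \tag{8}
$$

For $1\le k\le q$, put $\beta=\mu+q-k$ and $G=F/z^{n+q}$. Then $I_k$ and $I_{k-1}$ are the squared norms of $G$ and $zG$ in $\mathcal B_\beta$. Applying (4) to both gives

$$
I_{k-1}\ge j_{\beta,1}^2I_k\ge(q-k+1)^2I_k .
$$

The first inequality is Theorem 6(i) of Carneiro et al. (2023). It follows that $I_1\le I_0/q^2$ and $I_q\le I_0/(q!)^2$.

For every real $\omega\neq0$, Taylor's theorem with Lagrange's remainder gives

$$
s_\lambda(\omega)=|\omega|^{-2\alpha}\Big(\sum_{k<q}c_k(-\lambda^2/\omega^2)^k+\vartheta(\omega)\,c_q(-\lambda^2/\omega^2)^q\Big),\qquad0\le\vartheta(\omega)\le1 .
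$$

By (8), the terms with $k<q$ contribute equally to the sum and the integral. The two remainders have the same sign, so

$$
\big|\|F\|_\lambda^2-Q(F)\big|\le c_q\lambda^{2q}I_q\le c_q\lambda^{2q}I_0/(q!)^2 .
$$

Jensen's inequality for the convex decreasing function $u\mapsto(1+u)^{-\alpha}$, together with $I_1\le I_0/q^2$, gives

$$
\min\{\|F\|_\lambda^2,\,Q(F)\}\ge(1+\lambda^2/q^2)^{-\alpha}I_0. \tag{9}
$$

Hence the two forms agree on $\mathcal P_{n+q}$ within factors $e^{\pm\varepsilon_q}$.

*Step 2: the covariance structure.* By Section 2.4, the map $F\mapsto(\sqrt{w_\xi s_\lambda(\xi)}F(\xi))_\xi$ is unitary from $(\mathcal P_n,Q)$ onto $\ell^2$. Here we use that $s_\lambda(\xi)|\xi|^{2\alpha}$ is bounded above and below. The Gram matrix of the sinusoids on $(\mathcal P_n,Q)$ is therefore diagonal, with entries

$$
\frac{\omega_mJ_{\mu+1}(\omega_m)^2}{4\,s_\lambda(\omega_m)} .
$$

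Let $\mathbf D$ be this matrix, extended by zeros for the monomials. Let $\mathbf K'$ and $\mathbf K''$ be the Gram matrices of all the features on $\mathcal P_{n+q}$, under $\|\cdot\|_\lambda^2$ and $Q$ respectively.

The functionals of the monomials vanish on $\mathcal P_{n+q}$, because $q\ge n$. By (G1), $\mathbf D-\mathbf K''$ has rank at most $q$, and $\mathbf K_{\mathbf{uu}}-\mathbf K'$ is positive semidefinite of rank at most $n+q$. By (G2) and Step 1, the matrix $\mathbf K''+(\mathbf K_{\mathbf{uu}}-\mathbf K')$ is within factors $e^{\pm\varepsilon_q}$ of $\mathbf K_{\mathbf{uu}}$. It differs from $\mathbf D$ by a matrix of rank at most $2q+n$.

*Step 3: the unexplained variance.* The quantity $k_\lambda(x,x)\varrho_\lambda(x)$ is the supremum of $|\langle F,e_x\rangle_\lambda|^2$ over unit vectors $F$ annihilated by all the features. Such an $F$ lies in $\mathcal P_{2n}$ and vanishes at $\pm\omega_1,\dots,\pm\omega_M$. Put $j=\omega_{M+1}$. With $q=n$, (9) gives $I_0\le(1+\lambda^2)^\alpha$ and (8) gives $I_n\le j^{-2n}I_0$. By Cauchy–Schwarz,

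$$
\int|F|s_\lambda\le\Big(I_n\int_{|\omega|<j}|\omega|^{2n-2\alpha}\Big)^{1/2}+\Big(I_0\int_{|\omega|>j}|\omega|^{-2\alpha}\Big)^{1/2}\le C_\nu I_0^{1/2}j^{-\nu}.
$$

The claim follows because $j\sim\pi M$ and $k_\lambda(x,x)$ is a constant multiple of $\lambda^{-2\nu}$. ∎

## 4. Extending the lower bound to all features

A good choice of frequencies removed the dependence on $M$. One might hope that splines, polynomials or some other basis would also remove the dependence on $\varepsilon$. None does.

**Theorem 5.** *Suppose that $\nu>0$ is not a half-integer, and let $0<\lambda_0<\lambda_1$. There is a constant $C=C(\nu,\lambda_0,\lambda_1)$ with the following property. Let $r\ge2$ be an integer and $0\le\varepsilon\le1$. If a lengthscale-free feature family, of any size, has $r_\varepsilon(\mathbf K_{\mathbf{uu}})\le r$ for every $\lambda\in[\lambda_0,\lambda_1]$, then*

$$
\varepsilon+\eta_{\lambda_0}\ge r^{-Cr}.
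$$

The matrices $\mathbf D$ and $\mathbf R$ may depend on $\lambda$ in any way. The idea is that diagonal matrices commute. Good features therefore force a certain commutator, which depends only on the kernels, to be close to low rank. We then exhibit a large minor of that commutator that cannot be too small.

In this section, norms and inner products are those of $L^2(s_{\lambda_0})$, and $\Pi$ is the orthogonal projection onto $\mathcal P$. Put

$$
\eta=\eta_{\lambda_0},\qquad\tau(\omega)=\lambda_0^2+\omega^2,\qquad\delta_0=\min\{\lambda_0^2/2,\ \lambda_1^2-\lambda_0^2\}.
$$

For complex $\delta,\delta'$ of modulus at most $\delta_0$, define

$$
\psi_\delta=(1+\delta/\tau)^{-\alpha},\qquad T_\delta F=\Pi(\psi_\delta F),\qquad\Omega(\delta,\delta')=T_\delta T_{\delta'}-T_{\delta'}T_\delta .
$$

The operators $T_\delta$ on $\mathcal P$ are holomorphic in $\delta$ and have norm at most $2^\alpha$. For $\delta\in[0,\delta_0]$ we have $(2/3)^\alpha I\preceq T_\delta\preceq I$, and $\langle T_\delta F,F\rangle=\|F\|_\lambda^2$ with $\lambda^2=\lambda_0^2+\delta$.

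### 4.1 From features to commutators

Let $\sigma_k$ denote the $k$th largest singular value, and put $\gamma=1/(4\alpha+2)$.

**Lemma 6.** *Under the hypotheses of Theorem 5, $\sigma_{6r+1}(\Omega(\delta,\delta'))\le C(\varepsilon+\eta^\gamma)$ for all $\delta,\delta'\in[0,\delta_0]$.*

*Proof.* Let $\Phi_m\in\mathcal P$ represent the functional $L_m$ at $\lambda_0$, and let $U$ be the span of these vectors. Then $\operatorname{dist}(e_x,U)^2=k_{\lambda_0}(x,x)\varrho_{\lambda_0}(x)$. We first show that

$$
\|(I-\Pi_U)(T_\delta-I)\|\le C\eta^\gamma. \tag{10}
$$

Take a unit vector $G\in\mathcal P$ and let $F=(T_\delta-I)G$, so that $\|F\|\le1$. We compare $F$ with $F_h$ through their energies, as in the regularity method of Savaré (1998). Since $F-F_h\in\mathcal P$,

$$
\|F-F_h\|^2=\|F_h\|^2-\|F\|^2+2\operatorname{Re}\langle(\psi_\delta-1)G,\,F-F_h\rangle .
$$

We have $|\psi_\delta-1|\le C(1+|\omega|)^{-2}$, so Lemma 1(b) gives $\|(\psi_\delta-1)(F-F_h)\|\le Ch$, and then $\|F-F_h\|^2\le Ch$. By Lemma 1(c),

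$$
\operatorname{dist}(F_h,U)\le\int_{-1}^1|g(x)|\operatorname{dist}(e_x,U)\,dx\le Ch^{-\alpha}\eta^{1/2}.
$$

Here $0<\eta\le1$, as $U$ is finite-dimensional. Taking $h=\frac12\eta^{1/(2\alpha+1)}$ proves (10).

The operator $T_\delta^{-1}-I=-(T_\delta-I)T_\delta^{-1}$ is self-adjoint. Thus (10) implies

$$
\|T_\delta^{-1}-X_\delta\oplus I\|\le C\eta^\gamma, \tag{11}
$$

where $X_\delta$ is the compression of $T_\delta^{-1}$ to $U$.

Write $\mathbf K_\delta$ for $\mathbf K_{\mathbf{uu}}$ at $\lambda^2=\lambda_0^2+\delta$. At that lengthscale $L_m$ is represented by $T_\delta^{-1}\Phi_m$, so $\mathbf K_\delta[m,m']=\langle T_\delta^{-1}\Phi_{m'},\Phi_m\rangle$. In a suitable orthonormal basis of $U$, independent of $\delta$, we therefore have $X_\delta=\mathbf K_0^{-1/2}\mathbf K_\delta\mathbf K_0^{-1/2}$.

Let $\widetilde{\mathbf K}_\delta=\mathbf D_\delta+\mathbf R_\delta$ satisfy (1) with rank at most $r$. Then $\mathbf K_0^{-1/2}\widetilde{\mathbf K}_\delta\mathbf K_0^{-1/2}$ is within $C\varepsilon$ of $X_\delta$ in operator norm, and $\mathbf K_0^{1/2}\widetilde{\mathbf K}_0^{-1}\mathbf K_0^{1/2}$ is within $C\varepsilon$ of the identity. Hence the commutator $[X_\delta,X_{\delta'}]$ is within $C\varepsilon$ of

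$$
\mathbf K_0^{-1/2}\big(\widetilde{\mathbf K}_\delta\widetilde{\mathbf K}_0^{-1}\widetilde{\mathbf K}_{\delta'}-\widetilde{\mathbf K}_{\delta'}\widetilde{\mathbf K}_0^{-1}\widetilde{\mathbf K}_\delta\big)\mathbf K_0^{-1/2}.
$$

If $\mathbf D_0$ is invertible, each triple product differs from $\mathbf D_\delta\mathbf D_0^{-1}\mathbf D_{\delta'}$ by a matrix of rank at most $3r$. The displayed matrix then has rank at most $6r$. If $\mathbf D_0$ is singular, the same bound follows on replacing it by $\mathbf D_0+t\mathbf I$ and letting $t\to0$. We conclude using (11) and the identity

$$
\Omega(\delta,\delta')=T_\delta T_{\delta'}\,[T_\delta^{-1},T_{\delta'}^{-1}]\,T_{\delta'}T_\delta .\qquad∎
$$

### 4.2 A minor of the commutator

Let $d=12r$ and define test functions

$$
G_i(z)=\tau(z)^i\,\chi_{6d}(z)/\chi_{6d}(\mathrm i\lambda_0)\qquad(0\le i<3d),
$$

where $\mathrm i$ is the imaginary unit. We have $\chi_{6d}(\mathrm i\lambda_0)\ge1$, and $|\chi_{6d}(\omega)|\le\min\{1,(6d/|\omega|)^{6d}\}$ on the real line. So $|G_i|\le(1+\lambda_0^2+36d^2)^{3d}$ there. Hence $G_i\in\mathcal P$ and $\|G_i\|\le d^{Cd}$. Consider the holomorphic function

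$$
\Theta(\delta,\delta')=\det\big[\langle\Omega(\delta,\delta')G_i,\,G_{2d+l}\rangle\big]_{0\le i,l<d}.
$$

Put $v_k=(I-\Pi)\tau^{-k}$ and $\Gamma_p=\det[c_{p+i+l}]_{0\le i,l<d}$. Appendix C shows that, when $\alpha$ is not an integer,

$$
|\Gamma_1|\ge d^{-Cd^2},\qquad|\Gamma_{2d+1}|\ge d^{-Cd^2},\qquad\det[\langle v_k,v_{k'}\rangle]_{1\le k,k'\le d}\ge C^{-d^2}. \tag{12}
$$

This is the only place where the assumption on $\nu$ enters.

**Lemma 7.** *The coefficient of $\delta^{d^2}\delta'^{\,3d^2}$ in $\Theta$ is $\Gamma_1\Gamma_{2d+1}\det[\langle v_k,v_{k'}\rangle]_{1\le k,k'\le d}$.*

*Proof.* It suffices to consider real $\delta,\delta'$. Let $V_\delta F=(I-\Pi)(\psi_\delta F)$. Multiplication operators commute, so for $F,G\in\mathcal P$,

$$
\langle\Omega(\delta,\delta')F,G\rangle=\langle V_\delta F,V_{\delta'}G\rangle-\langle V_{\delta'}F,V_\delta G\rangle. \tag{13}
$$

An even $F\in\mathcal P$ is an entire function of $\tau$, say $F=\sum_jf_j\tau^j$. The function $(F-\sum_{j<k}f_j\tau^j)/\tau^k$ is entire, has type at most one and lies in $L^2(s_{\lambda_0})$. It therefore belongs to $\mathcal P$, and

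$$
(I-\Pi)(F/\tau^k)=\sum_{j<k}f_jv_{k-j}.
$$

Set $t=-\delta$ and $t'=-\delta'$. Expanding $\psi_\delta=\sum_kc_kt^k\tau^{-k}$ gives

$$
V_\delta F=\sum_{k\ge1}v_k\sum_{j\ge0}f_jc_{j+k}t^{j+k}.
$$

The series converges absolutely, because $\|v_k\|\le C\lambda_0^{-2k}$. For $F=G_i$ the coefficients $f_j$ are real, vanish for $j<i$, and satisfy $f_i=1$. Thus

$$
V_\delta G_i=\sum_{k=1}^dt^{i+k}a_{ik}(t)v_k+O(t^{i+d+1}),\qquad a_{ik}(0)=c_{i+k}, \tag{14}
$$

with real analytic $a_{ik}$.

In particular $V_\delta G_{2d+l}=O(t^{2d+1})$. For fixed $t'$, the second term of (13) can therefore be absorbed in the remainder, and

$$
\langle\Omega G_i,G_{2d+l}\rangle=\sum_{k=1}^dt^{i+k}a_{ik}(t)\,b_{kl}+O(t^{i+d+1}),\qquad b_{kl}=\langle v_k,V_{\delta'}G_{2d+l}\rangle .
$$

The matrix $\mathbf a(t)=[a_{ik}(t)]_{0\le i<d,\,1\le k\le d}$ has determinant $\Gamma_1\ne0$ at $t=0$. So the matrix above factors as

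$$
\operatorname{diag}(t^i)_{i=0}^{d-1}\ \mathbf a(t)\ \operatorname{diag}(t^k)_{k=1}^d\ \big(\mathbf b+O(t)\big),
$$

which gives $\Theta=t^{d^2}(\Gamma_1\det\mathbf b+O(t))$.

Now expand $V_{\delta'}G_{2d+l}$ by (14) and factor $\mathbf b^\top$ in the same way. Each row carries an extra factor $t'^{\,2d}$, so

$$
\det\mathbf b=t'^{\,3d^2}\big(\Gamma_{2d+1}\det[\langle v_k,v_{k'}\rangle]+O(t')\big).
$$

The total degree $4d^2$ is even, so returning to $\delta,\delta'$ does not change the sign. ∎

### 4.3 Proof of Theorem 5

We may assume that $\zeta=\varepsilon+\eta^\gamma\le1$, since otherwise $\varepsilon+\eta$ exceeds a positive constant. The bound on the test functions gives $|\Theta|\le d^{Cd^2}\prod_{k\le d}\sigma_k(\Omega)$. Since $d=12r$, Lemma 6 yields

$$
|\Theta|\le d^{Cd^2}\quad\text{for }|\delta|,|\delta'|\le\delta_0,\qquad\quad|\Theta|\le d^{Cd^2}\zeta^{d/2}\quad\text{for }\delta,\delta'\in[0,\delta_0].
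$$

Apply the two-constants theorem to the unit disc slit along $[0,1]$. It provides an absolute constant $\theta>0$ such that a holomorphic function bounded by $1$ on the disc, and by $u\le1$ on the slit, is bounded by $u^\theta$ on $|z|\le\frac12$. Using this in each variable in turn,

$$
|\Theta|\le d^{Cd^2}\zeta^{\theta^2d/2}\quad\text{for }|\delta|,|\delta'|\le\delta_0/2 .
$$

Cauchy's estimate for the coefficient in Lemma 7, combined with (12), now gives

$$
d^{-Cd^2}\le(2/\delta_0)^{4d^2}\,d^{Cd^2}\,\zeta^{\theta^2d/2}.
$$

Hence $\zeta\ge d^{-Cd}$. After enlarging $C$, we obtain $\varepsilon+\eta\ge r^{-Cr}$. ∎

## 5. Optimal rank and computational consequences

### 5.1 The optimal rank

**Corollary 8.** *Fix $\nu>0$ and $0<\lambda_0<\lambda_1$. Consider lengthscale-free feature families, and require each bound below for all $\lambda\in[\lambda_0,\lambda_1]$.*

*(a) If $\nu$ is not a half-integer, the least $r$ for which some family has $\eta_\lambda\le\varepsilon$ and $r_\varepsilon(\mathbf K_{\mathbf{uu}})\le r$ is*

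$$
\Theta\!\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)\qquad(\varepsilon\to0).
$$

*(b) A sequence of families with $\eta_\lambda\to0$ and uniformly bounded $r_0(\mathbf K_{\mathbf{uu}})$ exists if and only if $\nu$ is a half-integer.*

*Proof.* Theorem 4 with $M$ large gives the upper bound in (a). Theorem 5 gives the lower bound in (a) and the necessity in (b).

Sufficiency is the argument of Hensman et al. If $\alpha$ is an integer, $(\lambda+\partial)^\alpha f$ is white noise on the interval, independent of $f(-1),\dots,f^{(\alpha-1)}(-1)$. The RKHS inner product is then a multiple of $\int_{-1}^1(\lambda+\partial)^\alpha g\,(\lambda+\partial)^\alpha h$ plus a boundary form of rank $\alpha$. The harmonics are orthogonal for the integral, and the monomials occupy $2n$ rows and columns. So the features (7) have $r_0\le\alpha+4n$, and $\eta_\lambda\to0$ by Theorem 4. ∎

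### 5.2 Use in the variational bound

Approximating $\mathbf K_{\mathbf{uu}}$ need not invalidate the evidence lower bound (ELBO). Given (1), the matrix $\widetilde{\mathbf K}=e^\varepsilon(\mathbf D+\mathbf R)$ lies between $\mathbf K_{\mathbf{uu}}$ and $e^{2\varepsilon}\mathbf K_{\mathbf{uu}}$. It is thus the exact covariance of $\mathbf u$ plus an independent Gaussian vector. Using these variables leaves $\mathbf K_{\mathbf{uf}}$ unchanged and increases $\varrho_\lambda$ by at most $2\varepsilon$.

Consider regression with $N$ inputs anywhere in $[-1,1]$, noise variance $\sigma^2$, and outputs drawn from the model. The expected gap between the log marginal likelihood and the optimized ELBO is at most the total unexplained variance divided by $\sigma^2$ (Burt et al., 2019). For the features (7), it is therefore at most

$$
CN(M^{-2\nu}+\varepsilon)/\sigma^2 .
$$

For fixed $\nu$, $\lambda$ and $\sigma^2$, the gap vanishes if $M/N^{1/(2\nu)}\to\infty$ and $\varepsilon=N^{-2}$. This needs a correction of rank $r=O(\log N/\log\log N)$. Once its factors are available, the Woodbury identity applies, after the $2n$ zero entries of $\mathbf D$ are filled in at the cost of $2n$ more in rank. It takes $O(Mr^2+r^3)$ operations to set up and $O(Mr+r^2)$ per solve.

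## 6. Discussion and future directions

For lengthscale-free features that converge on an interval, the half-integer orders treated by Hensman et al. belong to the only Matérn class with exact structure of bounded rank. At every other order the structure holds approximately, and Bessel frequencies attain the best possible rank up to a constant factor.

The lower bounds have a definite scope. They concern the relative accuracy of $\mathbf K_{\mathbf{uu}}$, and Theorem 5 measures unexplained variance over the same interval on which the RKHS is defined. They do not imply that harmonic features give a poor ELBO when the data lie well inside that interval. Nor do they cover variables defined through an extension of the process, such as frequency bands on the whole line or the periodic continuations of Bachmayr et al. (2018). Also, $\log M$ grows slowly, so the separation between Theorems 3 and 4 may be invisible at moderate sizes.

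We have not studied how to compute the low-rank factors stably, and we report no experiments. The leading constant in Corollary 8(a) remains open, as does the optimal rank when the range of lengthscales grows.

## Appendix A. Proof of Lemma 1

Subtract from $F$ its Taylor polynomial of degree less than $\lceil\alpha\rceil$, and divide by $z^{\lceil\alpha\rceil}$. The result has type at most one and is square integrable. By the Paley–Wiener theorem, $|F(z)|e^{-|\operatorname{Im}z|}$ grows at most polynomially.

The function $F(z)e^{iz}(\lambda-iz)^{-\alpha}$ thus has polynomial growth in the upper half-plane and square-integrable boundary values. It lies in the Hardy space $H^2$, with norm $\|F\|_\lambda$. This proves (a) for $\operatorname{Im}z\ge1$, and the case $\operatorname{Im}z\le-1$ is symmetric. The Phragmén–Lindelöf principle for $F(z)(2-iz)^{-\alpha}$ covers the strip between. By (a), $\mathcal P$ is closed.

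Since $|\chi_k|\le1$ on the real line and $s_\lambda$ decreases in $|\omega|$, a change of variables gives $\|F_h\|_\lambda^2\le(1-h)^{-1}\|F\|_\lambda^2$. By (a) and Cauchy's estimate, $|F'(\omega)|\le C(1+|\omega|)^\alpha$. Also $|1-\chi_k(h\omega)|\le h|\omega|$. These three facts give (b).

The function $F_h$ has type at most one, and $|\chi_{\lceil\alpha\rceil}(h\omega)|^2\le Ch^{-2\alpha}s_\lambda((1-h)\omega)$. So its unweighted $L^2$ norm is at most $Ch^{-\alpha}$, and (c) follows from the Paley–Wiener and Plancherel theorems.

Finally, pointwise convergence and the norm bound in (b) imply $F_h\to F$ in norm. By (c), the $e_x$ span a dense subspace. ∎

## Appendix B. Gram matrix of the harmonic features

### B.1 The Gram matrix under $I_0$

Let $g_\omega$ represent the functional $F\mapsto\sqrt\pi\,|\omega|^{\mu+1/2}F(\omega)/\omega^n$ on $(\mathcal P_n,I_0)$. Put $A(y)=\sqrt{\pi y/2}\,J_\mu(y)$ and $B(y)=\sqrt{\pi y/2}\,J_{\mu+1}(y)$. For $y,y'>0$, (3) gives

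$$
\langle g_y,g_{y'}\rangle=\langle g_{-y},g_{-y'}\rangle=\frac{B(y)A(y')-A(y)B(y')}{y-y'},\qquad\langle g_y,g_{-y'}\rangle=\frac{B(y)A(y')+A(y)B(y')}{y+y'}.
$$

With $\varphi=\pi\mu/2+\pi/4$, Hankel's expansion gives constants $a_1,b_1$ such that

$$
(-1)^mA(\pi m)=\cos\varphi+\frac{a_1}m+O(m^{-2}),\qquad(-1)^mB(\pi m)=-\sin\varphi+\frac{b_1}m+O(m^{-2}).
$$

Write $\tilde g_{\pm m}=(-1)^mg_{\pm\pi m}$ for $m\ge1$.

**Case 1: equal frequencies.** The Bessel recurrences give

$$
\|g_y\|^2=B'A-A'B=A^2+B^2-(2\mu+1)AB/y=1+O(1/y).
$$

**Case 2: distinct frequencies of the same sign.** The constant terms in the numerator cancel, and the first-order terms are a multiple of $1/m-1/m'$. Thus

$$
\langle\tilde g_m,\tilde g_{m'}\rangle=O\Big(\frac1{mm'}+\frac{\min(m,m')^{-2}}{|m-m'|}\Big).
$$

**Case 3: frequencies of opposite signs.** Here the constant terms add. Since $\sin2\varphi=\cos\pi\mu$,

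$$
\langle\tilde g_m,\tilde g_{-m'}\rangle=-\frac{\cos\pi\mu}{\pi(m+m')}+O\Big(\frac1{mm'}\Big).
$$

All the error terms are square summable, and $|\cos\pi\mu|=\kappa$. The vectors $(\tilde g_m\pm\tilde g_{-m})/\sqrt2$ represent multiples of the cosine and sine features. Their two Gram matrices are therefore $\mathbf I\pm\kappa\mathbf H$, up to errors of bounded Frobenius norm. By Hilbert's inequality, these matrices have bounded operator norm.

### B.2 Passing to the Matérn norm

Define $Z\succeq0$ on $(\mathcal P_n,I_0)$ by $\langle ZF,F\rangle=I_0(F)-\|F\|_\lambda^2$. Its trace is

$$
\int\big(1-(1+\lambda^2/\omega^2)^{-\alpha}\big)\,|\omega|^{2\mu+1}\mathcal K_\mu(\omega,\omega)\,d\omega ,
$$

which is finite by Case 1. The two norms are equivalent, so $I-Z$ is invertible and $(I-Z)^{-1}-I$ has finite trace.

Under $\|\cdot\|_\lambda$, the Gram entries become $\langle(I-Z)^{-1}\tilde g_m,\tilde g_{m'}\rangle$. By the operator norm bound above, the change has bounded Frobenius norm. Passing from $\mathcal P_n$ to $\mathcal P$ adds rank at most $n$, by (G1). The row and column of the constant feature add rank at most two. Even and odd features remain orthogonal at each stage, by symmetry. This proves Lemma 2. ∎

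### B.3 The eigenvalue count

We recall why (5) holds. Identify vectors with step functions on $[1,M+1]$. Then $\mathbf H$ differs from the integral operator with kernel $1/(\pi(y+y'))$ by a kernel of size $O((y+y')^{-2})$, which has bounded Hilbert–Schmidt norm.

The substitution $y=e^u$ turns this operator into convolution with $1/(2\pi\cosh(u/2))$ on an interval of length $\log(M+1)$. Its symbol is $1/\cosh\pi\xi$. By the theorem of Kac et al. (1953), the number of eigenvalues above $t\in(0,1)$ is asymptotic to

$$
\frac{\log M}{2\pi}\,\big|\{\xi:1/\cosh\pi\xi>t\}\big|=\frac{\log M}{\pi^2}\operatorname{arcosh}(1/t).
$$

There are no eigenvalues above one. Scaling by $\kappa$ gives (5).

## Appendix C. The determinants in (12)

### C.1 Hankel determinants

For $y>x>0$, the ratios $(x)_k/(y)_k$ are the moments of a beta distribution, and Selberg's integral gives

$$
\det\Big[\frac{(x)_{i+l}}{(y)_{i+l}}\Big]_{0\le i,l<d}=\prod_{k=0}^{d-1}\frac{k!\,(x)_k\,(y-x)_k}{(y)_{d-1+k}} .
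$$

Both sides are polynomials in $x$, so the identity holds for every $x$. As $c_{p+k}=c_p(\alpha+p)_k/(1+p)_k$, we obtain

$$
\Gamma_p=c_p^{\,d}\prod_{k=0}^{d-1}\frac{k!\,(\alpha+p)_k\,(1-\alpha)_k}{(1+p)_{d-1+k}} .
$$

For $1\le p\le2d+1$ we have $c_p\ge2^{-p}$, $k!\,(\alpha+p)_k\ge1$ and $(1+p)_{d-1+k}\le(4d)^{2d}$. Also $|(1-\alpha)_k|\ge\operatorname{dist}(\alpha,\mathbb Z)^k$. Hence $|\Gamma_p|\ge d^{-Cd^2}$ when $\alpha$ is not an integer.

### C.2 The Gram determinant

The Gram determinant of $v_1,\dots,v_d$ equals

$$
\prod_{k=1}^d\operatorname{dist}\big(\tau^{-k},\ \mathcal P+\operatorname{span}\{\tau^{-j}:1\le j<k\}\big)^2 .
$$

To bound the $k$th distance, consider the functional

$$
\Lambda_k(F)=\int_{\mathbb R}F(\omega)\,\frac{e^{i\omega}(\lambda_0+i\omega)^{k-1}}{(\lambda_0-i\omega)^{k+\alpha+1}}\,d\omega .
$$

Its norm on $L^2(s_{\lambda_0})$ is $(\int\tau^{-2})^{1/2}$, which does not depend on $k$.

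Close the contour in the upper half-plane. For $F\in\mathcal P$, the integrand is holomorphic there and is $O(|z|^{-2})$ by Lemma 1(a), so $\Lambda_k(F)=0$. The same holds for $F=\tau^{-j}$ with $j<k$, because the pole at $i\lambda_0$ cancels. For $j=k$ a simple pole remains, and

$$
\Lambda_k(\tau^{-k})=2\pi e^{-\lambda_0}(2\lambda_0)^{-2k-\alpha-1}.
$$

The $k$th distance is therefore at least $C^{-k}$, which completes the proof of (12). ∎
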